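\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normd}[1]{\|#1\|_*}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Accuracy Bound for\\ Stochastic Mirror Descent under Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the finite-sample bound of Fort, Juditsky and Liang for Stochastic Mirror Descent (SMD) with dependent observations. It covers the whole range of parameters of their theorem and gives slightly smaller constants. The key observation is that, under their assumptions, the square root of the quantity controlled by SMD is a Lipschitz function of the search point, so dependence can be handled by the triangle inequality. A variant of the argument shows that, for objective values, their symmetry assumption can be dropped and their ``intermediate'' convergence regime can be removed.
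\end{abstract}

\section{Introduction}
This note concerns the convex stochastic program
\[
f_*=\min_{x\in\X}f(x),\qquad f(x)=\bE[F(x,\omega)],
\]
over a compact convex set $\X$, and the accuracy with which Stochastic Mirror Descent (SMD) solves it when the observations $\omega_1,\omega_2,\dots$ feeding the first-order oracle are dependent. For independent observations the theory is classical \cite{NY,NJLS}.

For mixing observations and Lipschitz losses, Duchi et al.\ \cite{DAJJ} (see also \cite{AD}) test the iterate $x_t$ against the loss revealed $s$ steps later, when the past is nearly forgotten, and then use Lipschitz continuity to replace $x_t$ by $x_{t+s}$. Smooth problems with Markovian data are treated in \cite{BJNNW,Even,SVB}, and mirror descent is analyzed through the Poisson equation in \cite{BS,PB}.

The closest work, and the subject of this note, is that of Fort, Juditsky and Liang \cite{FJL}. Up to a martingale difference and a bias, their oracle returns the gradient $G_t$ of a random smooth convex function, and $G_t$ vanishes at a minimizer $x_*$ of $f$. Their main theorem \cite[Theorem A.1]{FJL}, from which their rates and applications are derived, bounds the time average of $\bE\inner{\nabla f(x_t)}{x_t-x_*}$. The only proof we know of is the original one, which rests on three lemmas. The central one, Lemma A.2 there, splits this inner product into four terms and applies Young's inequality with a free weight. One of the resulting terms is converted back into the unknown inner product by a second use of the forgetting condition, and is then absorbed on the left-hand side by tuning the weight.

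We replace that lemma by a deterministic fact with a two-line proof: the function
\[
u_t(x)=\inner{G_t(x)}{x-x_*}^{1/2}
\]
is Lipschitz. The shift from $x_t$ to $x_{t+s}$ can then be made for $u_t$ just as it is made for Lipschitz losses in \cite{DAJJ}. The unknown never appears on the right-hand side, there is no weight to tune, and the forgetting condition is used once. What remains is the standard SMD recursion, which is also the starting point of \cite{FJL}, and a one-line induction. Taking square roots of smooth losses is an idea from statistical learning theory \cite{SST,ZDKS}. Our contribution is to notice that the symmetry assumption of \cite{FJL} makes it available for the inner product above.

The same ingredients give a sharper result for objective values (Proposition \ref{pro:sharp}). It needs no symmetry assumption, and it does not contain the $T^{-2/3}$ term responsible for the intermediate regime in \cite{FJL}. This complement plays no part in the proof of the theorem.

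\paragraph{Organization.} Section \ref{sec:prob} lists the assumptions, Section \ref{sec:smd} states the results, and Section \ref{sec:appl} illustrates them on linear regression. The proofs are in the appendix; that of the main theorem is Appendix \ref{app:main}.

\paragraph{Notation.} $E$ is a finite-dimensional space with inner product $\inner{\cdot}{\cdot}$, an arbitrary norm $\norm{\cdot}$, and dual norm $\normd{\cdot}$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and set $1/0=\infty$. Inequalities between random variables hold almost surely.

\section{Stochastic Optimization Problem}\label{sec:prob}
We keep the setting of \cite{FJL} and its labels for the assumptions. The set $\X\subset E$ is convex and compact, with nonempty interior and $\norm{\cdot}$-diameter $D$.
\begin{description}
\item[A1] $f$ is convex and continuously differentiable on $\X$, with gradient $g$.
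\item[A2] $x_*\in\X$ minimizes $f$, and $g(x_*)=0$.
\end{description}
Let $(\F_t)_{t\ge0}$ be a filtration and $\bE_t=\bE[\,\cdot\mid\F_t]$. At the $\F_t$-measurable search point $x_t\in\X$ the oracle returns an $\F_{t+1}$-measurable vector $H_t:=G(x_t,\omega_{t+1})$. We write it as
\[
H_t=G_t(x_t)+\xi_{t+1}+\delta_t,\qquad \xi_{t+1}:=H_t-\bE_tH_t,\qquad \delta_t:=\bE_tH_t-G_t(x_t),
\]
and assume the following for all $t,s\ge0$, with nonrandom constants $\varsigma_*,\kappa,\delta,\cL\ge0$ and $\ell\ge1$.
\begin{description}
\item[A3a] $G_t$ is the gradient of an $\F_t$-measurable random convex function on an open set $\X^o\supset\X$, and $G_t(x_*)=0$.
\item[A3b] $\bE_t\normd{\xi_{t+1}}^2\le\varsigma_*^2+\kappa\normd{G_t(x_t)}^2$.
\item[A3c] $\bE\normd{\delta_t}^2\le\delta^2$.
\item[A4a] $\normd{G_t(x)-G_t(y)}\le\cL\norm{x-y}$ for $x,y\in\X^o$.
\item[A4b] (Symmetry.) $\inner{G_t(x)-G_t(y)}{x-x_*}\le\ell\,\normd{G_t(x)}\norm{x-y}$ for $x,y\in\X$.
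\item[A4c] (Forgetting.) $\normd{\bE_t[G_{t+s}(x)]-g(x)}\le\rho_s(\sM_t+\sN_t\norm{x-x_*})$ for $x\in\X$. Here $0<\rho_s\to0$, and $\sM_t,\sN_t\ge0$ are $\F_t$-measurable with $\bE\sM_t^2\le\ov M^2$ and $\bE\sN_t^2\le\ov N^2$.
\end{description}

\paragraph{Remarks.}
\begin{enumerate}
\item A4c extends to $\F_t$-measurable random points $x\in\X$. This is clear if $x$ takes finitely many values, and the general case follows by uniform approximation, using A4a and the continuity of $g$.
\item In \cite{FJL} the bias bound is displayed for a generic point $x$ and then applied at $x=x_t$. A3c records it in the form in which it is used there. It cannot be meant for nonrandom $x$ only. Indeed, let $\X=[-1,1]$, $f(x)=x^2/2$, $G_t(x)=x$ and $G(x,\omega)=x\mathbf 1\{x\ne\omega\}$, with $x_0$ uniform on $\X$ and $\omega_t\equiv x_0$. There is no noise and the bias vanishes a.s.\ at each fixed $x$, yet the iterates never move.
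\end{enumerate}

\section{Stochastic Mirror Descent}\label{sec:smd}
\subsection{The algorithm and its accuracy}
\paragraph{Proximal setup.} Fix a continuously differentiable $\vartheta:E\to\bR$ that is $1$-strongly convex with respect to $\norm{\cdot}$ and satisfies $0\le\vartheta\le\Theta\norm{\cdot}^2$. Let the starting point $x_0\in\X$ be $\F_0$-measurable with $\bE\norm{x_0-x_*}^2\le r_0^2$. The Bregman divergence
\[
V(x,z):=\vartheta(z-x_0)-\vartheta(x-x_0)-\inner{\nabla\vartheta(x-x_0)}{z-x}
\]
satisfies $V(x,z)\ge\frac12\norm{x-z}^2$. Since $\vartheta(0)=0$ and $\nabla\vartheta(0)=0$, we also have $\bE V(x_0,x_*)\le\Theta r_0^2$.

\paragraph{SMD algorithm.} With a constant stepsize $\gamma>0$, the iterates and their averages are
\begin{equation}\label{eq:smd}
x_{t+1}:=\mathop{\mathrm{argmin}}_{z\in\X}\{\gamma\inner{H_t}{z}+V(x_t,z)\},\qquad \ov x_n:=\frac1n\sum_{t=0}^{n-1}x_t .
\end{equation}
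Put $K:=\cL(1+2\kappa)$ and $\sigma^2:=\varsigma_*^2+\delta^2$. For integers $0\le s<T$ let
\begin{gather*}
\varkappa_T:=\frac{T}{(1-\gamma K)(T-s)},\qquad
\lambda_T:=\sqrt{2\Theta}\,r_0+\tfrac43\gamma(\varsigma_*+\delta)\sqrt T+\tfrac12\gamma\delta T,\\
B_T:=\frac{\Theta r_0^2}{\gamma T}+2\gamma\sigma^2+\lambda_T\delta .
\end{gather*}

\begin{theorem}\label{thm:main}
Assume A1--A4, $\gamma K<1$ and $0\le s<T$. Then
\begin{align}
\bE f(\ov x_{T-s})-f_*&\le\frac1{T-s}\sum_{t=0}^{T-s-1}\bE f(x_t)-f_*\le\frac1{T-s}\sum_{t=0}^{T-s-1}\bE\inner{g(x_t)}{x_t-x_*}\nonumber\\
&\le\varkappa_TB_T\big(3+3\gamma^2s^2\ell^2\cL^2(1+2\kappa)\big)+6\gamma^2s^2\ell^2\cL\sigma^2+\rho_s\lambda_T(\ov M+D\ov N).\label{eq:main}
\end{align}
\end{theorem}

The bound $\mathfrak r_T(\gamma,s)$ of \cite[Theorem A.1]{FJL} is the right-hand side of \eqref{eq:main} with $3(1+2\kappa)$ increased to $6(1+\kappa)$ and $\rho_s$ increased to $3\rho_s$. Theorem \ref{thm:main} therefore implies that result with its explicit constants. The proof is in Appendix \ref{app:main}.

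The rates of \cite[Propositions 3.2 and 3.3]{FJL} follow by substitution. They involve the conditions
\begin{equation}\label{eq:small}
\text{(a)}\ \ \delta\lesssim\varepsilon_T,\qquad\text{(b)}\ \ \rho_s(\ov M+D\ov N)\lesssim\varepsilon_T,\qquad
\text{where }\ \varepsilon_T:=\frac{\sqrt\Theta\,r_0\cL(1+\kappa)}T+\frac{\varsigma_*}{\sqrt T},
\end{equation}
and, for $r_0,\cL>0$, the stepsizes
\[
\gamma_0:=\frac1{2K},\quad\gamma_1:=\frac1{s\ell\cL\sqrt{1+\kappa}},\quad\gamma_2:=\sqrt{\frac\Theta T}\frac{r_0}{\varsigma_*},\quad
\gamma_3:=\Big(\frac{\Theta r_0^2}{Ts^2\ell^2\cL\varsigma_*^2}\Big)^{1/3}.
\]

\begin{proposition}[\cite{FJL}]\label{pro:rates}
Assume A1--A4, $s\le T/2$ and \eqref{eq:small}(a).
\begin{enumerate}
\item[(i)] For $\gamma\le\gamma_0$, the right-hand side of \eqref{eq:main} is at most an absolute constant times
\[
\Big(\frac{\Theta r_0^2}{\gamma T}+\gamma\varsigma_*^2\Big)\big(1+\gamma^2s^2\ell^2\cL^2(1+\kappa)\big)+\gamma^2s^2\ell^2\cL\varsigma_*^2
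+\rho_s\big(\sqrt\Theta\,r_0+\gamma\varsigma_*\sqrt T\big)(\ov M+D\ov N).
\]
\item[(ii)] Assume also \eqref{eq:small}(b). If $\gamma_0\le\gamma_1$, the stepsize $\gamma=\min\{\gamma_0,\gamma_2\}$ gives
\[
\bE f(\ov x_{T-s})-f_*\lesssim\frac{\Theta r_0^2\cL(1+\kappa)}T+\sqrt{\frac\Theta T}\,r_0\varsigma_*.
\]
If $\gamma_0\ge\gamma_1$, the stepsize $\gamma=\min\{\gamma_1,\gamma_2,\gamma_3\}$ gives
\begin{equation}\label{eq:three}
\bE f(\ov x_{T-s})-f_*\lesssim\frac{\Theta r_0^2s\ell\cL\sqrt{1+\kappa}}T+\sqrt{\frac\Theta T}\,r_0\varsigma_*+\cL^{1/3}\Big(\frac{\Theta r_0^2s\ell\varsigma_*}T\Big)^{2/3}.
\end{equation}
\end{enumerate}
\end{proposition}
The substitution is carried out in Appendix \ref{app:rates}.

\subsection{A sharper bound for objective values}
If only the suboptimality is of interest, and not the inner products in \eqref{eq:main}, one can say more.

\begin{proposition}\label{pro:sharp}
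Assume A1--A3, A4a and A4c, and let $\gamma K<1$ and $0\le s<T$. Then
\begin{equation}\label{eq:sharp}
\bE f(\ov x_{T-s})-f_*\le\varkappa_TB_T\big(\tfrac32+4\gamma^2s\cL(s\cL+K)\big)+4\gamma^2s\cL(s\delta^2+2\sigma^2)+\rho_s\lambda_T(\ov M+D\ov N).
\end{equation}
If moreover $s\le T/2$ and both conditions \eqref{eq:small} hold, then $\gamma=\min\{[2(s\cL+K)]^{-1},\gamma_2\}$ gives
\begin{equation}\label{eq:two}
\bE f(\ov x_{T-s})-f_*\lesssim\frac{\Theta r_0^2\cL(1+\kappa+s)}T+\sqrt{\frac\Theta T}\,r_0\varsigma_*.
\end{equation}
\end{proposition}
The proof is in Appendix \ref{app:sharp}.

\paragraph{Remarks.} Up to an absolute constant, \eqref{eq:two} is never larger than the applicable bound of Proposition \ref{pro:rates}(ii), and it has no counterpart of the last term of \eqref{eq:three}. The gain comes from the fact that $s$ martingale differences move the iterate by $O(\gamma\sqrt s)$ rather than $O(\gamma s)$. We borrow this separation of drift and noise from the analysis of delayed gradients \cite{SK}, where the delay likewise affects only the fast term of the rate; see also \cite{ASS}.

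\section{Application: Linear Regression with Dependent Regressors}\label{sec:appl}
As an illustration, take the model of \cite[Section 4.1]{FJL} without bias. A matrix $x_*\in\X\subset\bR^{p\times n}$ is observed through an adapted sequence $y_{t+1}=x_*\phi_t+\zeta_{t+1}$, where $\bE_t\zeta_{t+1}=0$ and $\bE_t\norm{\zeta_{t+1}}_2^2\le\sigma_\zeta^2$. The regressor $\phi_t$ is $\F_t$-measurable with $\norm{\phi_t}_\infty\le\ov\phi$, and for some $\Sigma\succ0$ the entries of $\bE_t[\phi_{t+s}\phi_{t+s}^\top]-\Sigma$ are at most $\rho_s\sN_t$ in absolute value. Let $\norm{x}$ be the sum of the Euclidean norms of the columns of $x$, and put
\[
f(x)=\tfrac12\mathrm{Tr}\big((x-x_*)\Sigma(x-x_*)^\top\big),\qquad H_t=(x_t\phi_t-y_{t+1})\phi_t^\top,\qquad G_t(x)=(x-x_*)\phi_t\phi_t^\top.
\]
As checked in \cite{FJL}, A1--A4 hold with $\cL=\ov\phi^2$, $\ell=1$, $\varsigma_*=\sigma_\zeta\ov\phi$ and $\kappa=\delta=\ov M=0$, and one can take $\Theta\lesssim\ln(n+1)$.

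Here $u_t(x)=\norm{(x-x_*)\phi_t}_2$ is the prediction error, and its Lipschitz property is the triangle inequality in $\bR^p$. For $1\le s\le T/2$ satisfying \eqref{eq:small}(b), the stepsize of Proposition \ref{pro:sharp} gives
\[
\bE f(\ov x_{T-s})-f_*\lesssim\frac{\ln(n+1)\,r_0^2\,s\,\ov\phi^2}T+\sqrt{\frac{\ln(n+1)}T}\,r_0\sigma_\zeta\ov\phi .
\]
This is the bound of \cite[Proposition 4.1]{FJL} without its third term.

\appendix
\section*{Appendix}
\section{Proofs for Section \ref{sec:smd}}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Since $G_t$ is monotone and $G_t(x_*)=0$, the function $u_t(x):=\inner{G_t(x)}{x-x_*}^{1/2}$ is well defined on $\X$.

\begin{lemma}\label{lem:sqrt}
Under A3a and A4a, for all $x\in\X$,
\begin{equation}\label{eq:coco}
\normd{G_t(x)}\le\sqrt\cL\,u_t(x).
\end{equation}
If A4b holds as well, then for all $x,y\in\X$,
\begin{equation}\label{eq:lip}
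u_t(x)\le u_t(y)+\ell\sqrt\cL\,\norm{x-y}.
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:coco} is the case $y=x_*$ of the Baillon--Haddad inequality \cite{BH}
\[
\normd{G_t(x)-G_t(y)}^2\le\cL\inner{G_t(x)-G_t(y)}{x-y},
\]
which \cite{FJL} takes as known. Its usual statements require a Hilbert norm or a function on the whole space (see \cite{WW}), so we check it. By mollification we may assume $G_t$ smooth. Then $G_t(x)-G_t(y)=Sh$, where $h=x-y$ and $S\succeq0$ is the Hessian averaged over $[y,x]$. For $\norm z\le1$, Cauchy--Schwarz gives $\inner{Sh}z^2\le\inner{Sz}z\inner{Sh}h\le\cL\inner{Sh}h$, as required.

By A4b, \eqref{eq:coco} and $\ell\ge1$,
\[
u_t(x)^2-u_t(y)^2=\inner{G_t(x)-G_t(y)}{x-x_*}+\inner{G_t(y)}{x-y}\le\ell\sqrt\cL\,\big(u_t(x)+u_t(y)\big)\norm{x-y}.
\]
Dividing by $u_t(x)+u_t(y)$ gives \eqref{eq:lip}, which is trivial when this sum is zero.
\end{proof}

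\paragraph{Proof of the theorem.} The first two inequalities in \eqref{eq:main} hold by convexity. For the third, put
\[
a_t:=\bE[u_t(x_t)^2],\qquad v_t:=\big(2\bE V(x_t,x_*)\big)^{1/2},
\]
so that $\bE\norm{x_t-x_*}^2\le v_t^2$ and $v_0^2\le2\Theta r_0^2$.

\paragraph{1$^o$. The standard recursion.} The optimality condition for \eqref{eq:smd} reads
\[
\gamma\inner{H_t}{x_{t+1}-z}\le V(x_t,z)-V(x_{t+1},z)-V(x_t,x_{t+1}),\qquad z\in\X.
\]
Taking $z=x_t$ gives $\norm{x_{t+1}-x_t}\le\gamma\normd{H_t}$. Adding instead $\gamma\inner{H_t}{x_t-x_{t+1}}\le\frac12\gamma^2\normd{H_t}^2+V(x_t,x_{t+1})$ gives the usual one-step inequality \cite{NJLS},
\begin{equation}\label{eq:step}
2V(x_{t+1},z)\le2V(x_t,z)-2\gamma\inner{H_t}{x_t-z}+\gamma^2\normd{H_t}^2.
\end{equation}
By A3b, A3c and \eqref{eq:coco},
\begin{equation}\label{eq:moment}
\bE\normd{H_t}^2\le2\bE\normd{G_t(x_t)}^2+4\bE\normd{\xi_{t+1}}^2+4\bE\normd{\delta_t}^2\le2Ka_t+4\sigma^2.
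\end{equation}
Since $\bE_t\xi_{t+1}=0$, we have $\bE\inner{H_t}{x_t-x_*}\ge a_t-\delta v_t$. So \eqref{eq:step} at $z=x_*$ yields
\begin{equation}\label{eq:rec}
v_{t+1}^2+2\gamma(1-\gamma K)a_t\le v_t^2+2\gamma\delta v_t+4\gamma^2\sigma^2.
\end{equation}

\paragraph{2$^o$. Solving it.} In particular $v_{t+1}^2\le(v_t+\gamma\delta)^2+4\gamma^2\sigma^2$. The inequality
\begin{equation}\label{eq:elem}
(p+q)^2+c\le\big(p+\sqrt{q^2+c}\,\big)^2,\qquad p,q,c\ge0,
\end{equation}
then gives, by induction, $v_t\le\gamma\delta t+(v_0^2+4\gamma^2\sigma^2t)^{1/2}\le\gamma\delta t+v_0+2\gamma\sigma\sqrt t$. Averaging this bound, and then summing \eqref{eq:rec} over $t<T$, we obtain
\begin{equation}\label{eq:sums}
\frac1n\sum_{t=0}^{n-1}v_t\le\lambda_T\quad(1\le n\le T),\qquad\frac1{T-s}\sum_{t=0}^{T-1}a_t\le\varkappa_TB_T.
\end{equation}

\paragraph{3$^o$. Dependence.} By A4c at $x=x_t$, the bound $\norm{x_t-x_*}\le D$ and Cauchy--Schwarz,
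\begin{equation}\label{eq:mix}
\bE\inner{g(x_t)}{x_t-x_*}\le\bE[u_{t+s}(x_t)^2]+\rho_s(\ov M+D\ov N)v_t.
\end{equation}
By \eqref{eq:lip} and the triangle inequality,
\[
u_{t+s}(x_t)\le u_{t+s}(x_{t+s})+\gamma\ell\sqrt\cL\sum_{j=t}^{t+s-1}\normd{H_j}.
\]
Squaring with $(p+q)^2\le3p^2+\frac32q^2$, and using Cauchy--Schwarz and \eqref{eq:moment}, we get
\[
\bE[u_{t+s}(x_t)^2]\le3a_{t+s}+3\gamma^2s\ell^2\cL\sum_{j=t}^{t+s-1}(Ka_j+2\sigma^2).
\]
Insert this into \eqref{eq:mix} and average over $0\le t<T-s$. All indices are less than $T$, and each $j$ occurs in at most $s$ of the sums. Hence \eqref{eq:sums} gives \eqref{eq:main}.\qed

\subsection{Proof of Proposition \ref{pro:rates}}\label{app:rates}
Let $R:=\sqrt\Theta\,r_0+\gamma\varsigma_*\sqrt T$ and $\cE:=\Theta r_0^2/(\gamma T)+\gamma\varsigma_*^2$, so that $R^2\le2\gamma T\cE$. For $\gamma\le\gamma_0$ we have $\gamma\cL(1+\kappa)\le1$, and hence $\varepsilon_T\le R/(\gamma T)$. With $s\le T/2$ and $\delta\lesssim\varepsilon_T$, this gives
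\begin{equation}\label{eq:subs}
\varkappa_T\le4,\qquad\lambda_T\lesssim R,\qquad R\varepsilon_T\le2\cE,\qquad B_T\lesssim\cE.
\end{equation}
Also $\sigma^2\lesssim\varsigma_*^2+\varepsilon_T^2\lesssim\varsigma_*^2+\cL(1+\kappa)\cE$. Substituting into \eqref{eq:main} proves (i).

In both cases of (ii) we have $\gamma\le\min\{\gamma_0,\gamma_1,\gamma_2\}$. By \eqref{eq:small}(b) and \eqref{eq:subs}, the first and last terms in (i) are then $\lesssim\cE\le2\Theta r_0^2/(\gamma T)$. The middle term is also $\lesssim\cE$: in the first case because $\gamma s^2\ell^2\cL=\gamma/[\gamma_1^2\cL(1+\kappa)]\le4$, and in the second because $\gamma\le\gamma_3$. So the error is $\lesssim\Theta r_0^2/(\gamma T)$, and inserting the value of $\gamma$ gives the stated bounds.\qed

\subsection{Proof of Proposition \ref{pro:sharp}}\label{app:sharp}
Steps 1$^o$ and 2$^o$ of Appendix \ref{app:main} do not use A4b, so only step 3$^o$ has to be changed.

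\paragraph{1$^o$.} Let $F_t$ be the convex function on $\X$ with gradient $G_t$ and $F_t(x_*)=0$. Convexity gives $F_t\le u_t^2$. By A4a and \eqref{eq:coco}, for $x,y\in\X$,
\[
F_t(x)\le F_t(y)+\sqrt\cL\,u_t(y)\norm{x-y}+\tfrac12\cL\norm{x-y}^2\le\tfrac32u_t(y)^2+\cL\norm{x-y}^2.
\]
Integrating A4c along the segment $[x_*,x_t]$ shows, as in \eqref{eq:mix}, that $\bE f(x_t)-f_*$ exceeds $\bE F_{t+s}(x_t)$ by at most $\rho_s(\ov M+D\ov N)v_t$. Therefore
\begin{equation}\label{eq:fval}
\bE f(x_t)-f_*\le\tfrac32a_{t+s}+\cL\,\bE\norm{x_{t+s}-x_t}^2+\rho_s(\ov M+D\ov N)v_t.
\end{equation}

\paragraph{2$^o$.} Fix $t$ and put $d_j:=(2\bE V(x_j,x_t))^{1/2}$ for $j\ge t$, so that $d_t=0$. Apply \eqref{eq:step} at time $j$ with $z=x_t$. Since $x_j-x_t$ is $\F_j$-measurable, $\bE\inner{\xi_{j+1}}{x_j-x_t}=0$. Thus \eqref{eq:coco}, A3c and \eqref{eq:moment} give
\[
d_{j+1}^2\le(d_j+b_j)^2+c_j,\qquad b_j:=\gamma\big(\sqrt{\cL a_j}+\delta\big),\qquad c_j:=\gamma^2(2Ka_j+4\sigma^2).
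\]
By \eqref{eq:elem} and induction, $d_{t+s}\le\sum_jb_j+(\sum_jc_j)^{1/2}$, with sums over $t\le j<t+s$. Hence
\[
\bE\norm{x_{t+s}-x_t}^2\le2\sum_{j=t}^{t+s-1}(sb_j^2+c_j)\le4\gamma^2\sum_{j=t}^{t+s-1}\big((s\cL+K)a_j+s\delta^2+2\sigma^2\big).
\]
Insert this into \eqref{eq:fval} and average over $0\le t<T-s$. Convexity of $f$ and \eqref{eq:sums} give \eqref{eq:sharp}.

\paragraph{3$^o$.} If $2\gamma(s\cL+K)\le1$ and $s\le T/2$, the first term of \eqref{eq:sharp} is at most $10B_T$, and the second is at most $\gamma T\delta^2+4\gamma\sigma^2\le2B_T$. By \eqref{eq:small} and \eqref{eq:subs}, the whole bound is $\lesssim\cE$. For $\gamma\le\gamma_2$ we have $\cE\le2\Theta r_0^2/(\gamma T)$, and inserting the value of $\gamma$ gives \eqref{eq:two}.\qed

\end{document}
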